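# A Short Proof of the Sufficient Pivot Conditions for Linear Equality-Constrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forsgren and Murray showed that one symmetric indefinite factorization of the KKT-matrix, with suitably restricted pivots, provides feasible directions of sufficient descent and sufficient negative curvature. We give a short proof under their assumptions: the constraint matrix has full row rank, the Hessians are bounded, and the unrestricted part of the factorization has a bounded triangular factor. The proof substitutes test vectors into an identity and an inequality for Schur complements. It also gives an explicit lower bound on the pivot tolerance that is independent of the earlier choices of pivot. Convergence of a curvilinear linesearch to second-order points follows when the level set is compact.

**Keywords:** Linear equality constraints, inertia-controlling factorization, Schur complement, negative curvature, modified Newton method.

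## 1. Introduction

This paper concerns the search directions used in Newton methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad Ax=b, \tag{1.1}$$

where $f\in C^2$ and the $m\times n$ matrix $A$ has rank $m$. Let $g$ and $H$ be the gradient and Hessian of $f$ at a feasible point, and let the columns of $Z$ be a basis for the null space of $A$. A linesearch method needs a feasible descent direction. If $Z^THZ$ has a negative eigenvalue, it also needs a feasible direction of negative curvature. For sparse problems, one would like to obtain both from the *KKT-matrix*

$$K=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}, \tag{1.2}$$

without forming $Z$.

In the unconstrained case, Moré and Sorensen [MS79] obtain the two directions from an $LBL^T$-factorization of $H$. Forsgren and Murray [FM90, FM93] extend this construction to $K$ by allowing only three types of pivot until every constraint has been eliminated. Their main result is that this factorization can always be completed, that its factors are uniformly bounded, and that the resulting directions give sufficient descent and sufficient negative curvature [FM90, Algorithm 4.1, Theorems 4.1 and 4.2]. Most of their work goes into showing that an acceptable pivot exists. They compute the inverse of the eliminated submatrix in terms of a null-space basis, and then show by perturbation estimates that $A$ would be nearly rank deficient if all candidate pivots were small.

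For later developments of the factorization, see Gould [Gou99] and Forsgren [For02]. Forsgren and Gill [FG98] treat matrices in which the zero block of (1.2) is replaced by a negative definite one. In that setting they compare the smallest eigenvalue of the final Schur complement with that of a penalized Hessian; see also Gill *et al.* [GKR12, Lemma 2.1]. The selection of pivots from the structure of $A$ occurs in the tiling scheme of Gill *et al.* [GMSW87], and in the saddle-point orderings of Bridson [Bri07] and de Niet and Wubs [dNW09].

We prove the result of Forsgren and Murray for the same algorithm and the same directions. The main simplification is in the search for a pivot. We ask whether a certain linear system, involving only $A$, is solvable. A solution shows that there is a $1\times1$ pivot, and a certificate of unsolvability shows that there is a $2\times2$ pivot. In each case the size of the pivot can be read off at once. The inequality used in the first case also gives the theorems on the two directions. Only elementary linear algebra, including Sylvester's law of inertia, is used.

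Sections 2 and 3 fix the notation, and Section 4 contains the proof. Section 5 derives the consequence for convergence.

## 2. Basics

### 2.1. Terminology

Norms are Euclidean, and $e_j$ is a coordinate vector. The matrices $A$ and $Z$ are fixed, and $Z^+=(Z^TZ)^{-1}Z^T$. In statements involving $Z$ we take $m<n$, since otherwise the only feasible direction is zero.

The vector $g$ is arbitrary, and $H$ is any symmetric matrix with $\|H\|\le h$, where $h>0$ is fixed. This covers the setting of [FM90], in which $H$ ranges over the Hessians on a compact level set. We define

$$\sigma=\text{the smallest nonzero singular value among all submatrices of }A.$$

There are finitely many submatrices, so $\sigma>0$. If $m=0$, we put $\sigma=\infty$.

A *constant* is a positive number that depends only on $A$, $Z$, $h$ and the parameters $\tau$, $\ell$ and $c_{TOL}$ introduced below. *Bounded* means bounded in norm by a constant. Thus no bound depends on $H$, on $g$ or on the pivots chosen.

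### 2.2. Balanced index sets

The indices $1,\dots,n$ of $K$ are called *variable indices*, and $n+1,\dots,n+m$ are called *constraint indices*. We split a column vector accordingly as $z=(p,y)$, so that

$$Kz=(Hp+A^Ty,\ Ap)\qquad\text{and}\qquad z^TKz=p^THp+2y^TAp. \tag{2.1}$$

Index sets used as subscripts select subvectors and submatrices.

A set $E$ of $n_1$ variable indices and $m_1$ constraint indices is *balanced* if $K_{EE}$ has $n_1$ positive and $m_1$ negative eigenvalues. In particular, $K_{EE}$ is then nonsingular. The empty set is balanced. This inertia condition is the invariant used in [FM90].

## 3. The $LBL^T$-factorization

### 3.1. Schur complements

Symmetric elimination produces a factorization $\Pi^TK\Pi=LBL^T$. Here $\Pi$ is a permutation, $L$ is unit lower triangular, and $B$ is block diagonal with the $1\times1$ and $2\times2$ pivots as its blocks.

At a given step, let $E$ be the set of eliminated indices and $R$ the set of remaining ones. The next pivot is a principal submatrix of the Schur complement

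$$S=K_{RR}-K_{RE}K_{EE}^{-1}K_{ER},$$

whose rows and columns we index by $R$. For any vector $z$, put $r=(Kz)_E=K_{EE}z_E+K_{ER}z_R$. Multiplying out gives

$$(Kz)_R=Sz_R+K_{RE}K_{EE}^{-1}r, \tag{3.1}$$

$$z^TKz=z_R^TSz_R+r^TK_{EE}^{-1}r. \tag{3.2}$$

### 3.2. Admissible pivots

A pivot is *admissible* if it has one of the following types, named as in [FM90]:

- $H^+$: a positive diagonal element of $S$ at a variable index;
- $A^-$: a negative diagonal element of $S$ at a constraint index;
- $HA$: a $2\times2$ principal submatrix of $S$ with negative determinant, on one index of each kind.

The matrix $K_{EE}$ is congruent to the direct sum of the pivots used so far. If these are all admissible, then $E$ is balanced by Sylvester's law of inertia.

As in [FM90], a *regular* factorization has no restriction on pivot types, but its triangular factor is assumed to have norm at most a fixed number $\ell$. The method of Bunch and Parlett [BP71] is an example.

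## 4. Sufficiency of the Pivot Conditions

We begin with the inequality. Its proof is a dimension count of the kind that underlies the classical relation between the inertia of a KKT-matrix and that of its reduced Hessian, see Gould [Gou85]. The bound on $\|H\|$ is not needed here.

**Lemma 4.1.** *Let $E$ be balanced, and let $z=(p,y)$ satisfy $(Ap)_i=0$ whenever $n+i\in E$. Then*

$$z_R^TSz_R\le z^TKz.$$

**Proof.** Put $r=(Kz)_E$ and $q=K_{EE}^{-1}r$. By (3.2), we must show that $q^TK_{EE}q\ge0$.

Let $Y\subseteq\mathbb R^E$ be the subspace spanned by the $m_1$ constraint coordinates. By hypothesis, $r$ vanishes in these coordinates. Hence every $w\in Y$ satisfies $w^TK_{EE}q=w^Tr=0$, and also $w^TK_{EE}w=0$. If $q^TK_{EE}q<0$, then $q\notin Y$, and $K_{EE}$ is negative semidefinite on the $(m_1+1)$-dimensional space spanned by $Y$ and $q$. This is impossible for a matrix of order $n_1+m_1$ with $n_1$ positive eigenvalues. ∎

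The next lemma shows that any remaining constraint can be eliminated immediately.

**Lemma 4.2.** *Let $E$ be balanced, and let $k=n+j$ be a constraint index in $R$. Then either*

1. *$S_{kk}\le-\sigma^2/h$; or*
2. *$S_{kk}=0$, and $S_{ik}^2\ge\sigma^2/n$ for some variable index $i\in R$.*

*Consequently, there is a pivot of type $A^-$ or $HA$ with determinant at most $-\sigma^2/\max\{h,n\}$.*

**Proof.** Let $C$ be the submatrix of $A$ whose columns are the eliminated variables, and whose rows are the eliminated constraints together with row $j$. Its rows and columns keep their labels from $A$. Vectors indexed by them are extended by zeros to $\mathbb R^m$ and $\mathbb R^n$.

Suppose first that $Cp=e_j$ is solvable. The solution of least norm has $\|p\|\le1/\sigma$. Put $z=(-tp,e_j)$ with $t=\sigma^2/h$. Then $z$ satisfies the hypothesis of Lemma 4.1, and $z_R=e_k$. Therefore

$$S_{kk}\le z^TKz=t^2p^THp-2t\le t^2h/\sigma^2-2t=-\sigma^2/h.$$

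Suppose now that $Cp=e_j$ is not solvable. Then $e_j$ is not orthogonal to the null space of $C^T$, so there is a $y$ with $C^Ty=0$ and $y_j=1$. (If $C$ has no columns, take $y=e_j$.) Put $z=(0,y)$. Then $z_R=e_k$, and $Kz=(A^Ty,0)$ vanishes on $E$. By (3.1),

$$Se_k=(A^Ty,0)_R.$$

Thus $S_{kk}=0$. Since $A$ has full row rank, $\|Se_k\|=\|A^Ty\|\ge\sigma\|y\|\ge\sigma$. The nonzero elements of $Se_k$ are all at variable indices, so one of them satisfies $S_{ik}^2\ge\sigma^2/n$. The pivot on $\{i,k\}$ has determinant $-S_{ik}^2$. ∎

We now state the factorization of Forsgren and Murray.

**Algorithm 4.1.** *The restricted factorization of $K$, with initial tolerance $\tau>0$.*

```
tol ← τ
while a constraint index remains do
    if no admissible pivot P has |det P| ≥ tol then
        tol ← the largest |det P| over admissible pivots P
    end if
    eliminate any admissible pivot P with |det P| ≥ tol
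end while
apply a regular factorization to the remaining Schur complement
```

In the statements below, $E$ and $R$ are the sets at the end of the loop, each listed in pivot order. Thus $R$ contains only variable indices. Partitioning the factors accordingly gives

$$L=\begin{pmatrix}L_{11}&0\\L_{21}&L_{22}\end{pmatrix},\quad B=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},\quad K_{EE}=L_{11}B_1L_{11}^T,\quad S=L_{22}B_2L_{22}^T, \tag{4.1}$$

where $\|L_{22}\|\le\ell$.

**Lemma 4.3.** *Algorithm 4.1 is well defined and ends with $E$ balanced. Throughout the loop,*

$$tol\ge\epsilon:=\min\{\tau,\ \sigma^2/h,\ \sigma^2/n\}. \tag{4.2}$$

*The matrices $L$, $L^{-1}$, $B$, $B_1^{-1}$ and $K_{EE}^{-1}$ are bounded.*

**Proof.** The eliminated set is balanced at every step, so Lemma 4.2 provides an admissible pivot and gives (4.2). The loop ends after at most $n+m$ steps.

The bounds follow from the usual growth estimate, as in [FM90, Lemma 4.5]. Suppose that the current Schur complement has norm at most $M$, where $M\ge1$. The pivot $P$ has order at most two and $|\det P|\ge\epsilon$, so $\|P^{-1}\|\le M/\epsilon$. The new block of multipliers therefore has norm at most $M^2/\epsilon$, and the next Schur complement has norm at most $M+M^3/\epsilon$.

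Since $\|K\|\le h+\|A\|$, induction bounds $L_{11}$, $L_{21}$ and $B_1^{-1}$. Hence $L$ is bounded, and so is $L^{-1}$, because $\det L=1$. Finally, $B=L^{-1}\Pi^TK\Pi L^{-T}$ and $K_{EE}^{-1}=L_{11}^{-T}B_1^{-1}L_{11}^{-1}$. ∎

The descent direction is obtained by making $B_2$ positive definite.

**Theorem 4.1.** (Forsgren and Murray [FM90]) *Let $K$ be factorized by Algorithm 4.1, and let $B_2=U\operatorname{diag}(\lambda_i)U^T$ with $U$ orthogonal. For $c_{TOL}>0$, put*

$$\bar B_2=U\operatorname{diag}\big(\max\{|\lambda_i|,c_{TOL}\}\big)U^T,\qquad \bar K=\Pi L\begin{pmatrix}B_1&0\\0&\bar B_2\end{pmatrix}L^T\Pi^T.$$

*Let $(s,\pi)$ solve $\bar K(s,\pi)=(-g,0)$. Then $s=Zu$ for some $u$, and there are constants $c_1$ and $c_2$ such that*

$$-g^TZu\ge c_1\|Z^Tg\|^2\qquad\text{and}\qquad\|Z^Tg\|\ge c_2\|u\|.$$

**Proof.** By Lemma 4.3 and the definition of $\bar B_2$, some constant $\kappa$ bounds both $\|\bar K\|$ and $\|\bar K^{-1}\|$.

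By (4.1), $\bar K$ is obtained from $K$ by adding $L_{22}(\bar B_2-B_2)L_{22}^T$ to $K_{RR}$. Since $R$ contains only variable indices, $\bar K$ has the form (1.2) with the same $A$ and a symmetric matrix $\bar H$ in place of $H$. Hence $As=0$, so $s=Zu$, and

$$Gu=-Z^Tg,\qquad\text{where }G=Z^T\bar HZ.$$

The set $E$ is balanced for $\bar K$, and the corresponding Schur complement $L_{22}\bar B_2L_{22}^T$ is positive definite. Lemma 4.1, applied to $\bar K$ and the vectors $z=(Zv,0)$, shows that $G$ is positive semidefinite. Therefore

$$\|Z^Tg\|^2=u^TG^2u\le\|G\|\,u^TGu\le\kappa\|Z\|^2(-g^TZu).$$

For the second inequality, write $g=\hat g+A^Ty$, where $\hat g=(Z^+)^TZ^Tg$ is the projection of $g$ onto the null space of $A$. Then $\bar K(s,\pi+y)=(-\hat g,0)$, and so

$$\|u\|=\|Z^+s\|\le\kappa\|Z^+\|\,\|\hat g\|\le\kappa\|Z^+\|^2\|Z^Tg\|.\qquad∎$$

The direction of negative curvature is obtained from an eigenvector of $B_2$.

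**Theorem 4.2.** (Forsgren and Murray [FM90]) *Let $K$ be factorized by Algorithm 4.1. Assume that $\theta=\lambda_{\min}(Z^THZ)$ is negative, which holds whenever $K$ has more than $m$ negative eigenvalues. Then $B_2$ is nonempty and $\lambda=\lambda_{\min}(B_2)<0$. Let $u_\lambda$ be a corresponding unit eigenvector, and define $w=(d,\pi)$ by*

$$L^T\Pi^Tw=\pm\sqrt{-\lambda}\begin{pmatrix}0\\u_\lambda\end{pmatrix}, \tag{4.3}$$

*with a sign for which $g^Td\le0$. Then $d=Zv$ for a bounded $v$, and*

$$v^TZ^THZv\le-c\,\theta^2,\qquad\text{where }c=(\ell\|Z\|)^{-4}.$$

**Proof.** If $K$ is negative definite on a subspace of dimension greater than $m$, that subspace contains a nonzero $(p,y)$ with $Ap=0$. Then (2.1) gives $p^THp<0$, so $\theta<0$, as asserted.

Let $v_0$ be a unit eigenvector of $Z^THZ$ for $\theta$. Put $z=(Zv_0,0)$ and $\xi=L_{22}^Tz_R$. Then $\|\xi\|\le\ell\|Z\|$, and Lemma 4.1 gives $\xi^TB_2\xi\le\theta<0$. Hence $B_2$ is nonempty and

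$$\lambda\le\theta/(\ell\|Z\|)^2<0.$$

Multiplying (4.3) by the block lower-triangular matrix $LB$ shows that $(Kw)_E=0$. All constraint indices lie in $E$, so $Ad=0$ and $d=Zv$. By (2.1) and (4.3),

$$v^TZ^THZv=w^TKw=-\lambda\,u_\lambda^TB_2u_\lambda=-\lambda^2\le-c\,\theta^2.$$

Finally, $\|v\|\le\|Z^+\|\,\|L^{-1}\|\,\|B\|^{1/2}$, which is bounded by Lemma 4.3. ∎

This completes the proof of the main result.

The last calculation also shows when $s$ is the Newton direction. Suppose that $\theta>0$ and that $B_2$ is nonempty, and solve (4.3) without the factor $\pm\sqrt{-\lambda}$. As before, $d=Zv$, and now $\lambda=v^TZ^THZv\ge\theta\|v\|^2$. Moreover, $1=\|L_{22}^Tw_R\|\le\ell\|Z\|\,\|v\|$. Thus $\theta\ge c_{TOL}(\ell\|Z\|)^2$ implies $\lambda\ge c_{TOL}$, in which case $\bar K=K$.

## 5. A Curvilinear Linesearch Method

The convergence results in [FM90, Section 6] combine the properties just proved with known linesearch theory. For completeness, we give the argument for the curvilinear search. Both the search and the idea of the proof are due to Moré and Sorensen [MS79].

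Let $x_0$ be feasible, and assume that $\Omega=\{x:f(x)\le f(x_0),\ Ax=b\}$ is compact. Choose $h$ to bound $\|\nabla^2f\|$ on $\Omega$. A subscript $k$ now denotes a quantity evaluated at the iterate $x_k\in\Omega$. Take $s_k$ from Theorem 4.1. Take $d_k$ from Theorem 4.2 if $\theta_k<0$, and put $d_k=0$ otherwise. The function $\phi_k(\alpha)=f(x_k+\alpha^2s_k+\alpha d_k)$ satisfies $\phi_k'(0)\le0$ and

$$q_k:=-\phi_k''(0)=-2g_k^Ts_k-d_k^TH_kd_k\ge2c_1\|Z^Tg_k\|^2+c\,(\min\{\theta_k,0\})^2. \tag{5.1}$$

Fix $0<\mu\le\eta<1$ and $0<\alpha_{\min}\le\beta$. Put $x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k$, where $\alpha_k\in(0,\beta]$ satisfies both of the conditions

$$\phi_k(\alpha_k)\le\phi_k(0)-\tfrac12\mu q_k\alpha_k^2, \tag{5.2a}$$

$$\phi_k'(\alpha_k)\ge\eta\big(\phi_k'(0)-q_k\alpha_k\big)\quad\text{or}\quad\alpha_k\ge\alpha_{\min}. \tag{5.2b}$$

Such a step exists. If $q_k=0$, then $s_k=d_k=0$ and any step will do. Otherwise, (5.2b) fails for all small positive steps, and we may take the least positive step for which it holds. Before that step, $\phi_k'(\alpha)<-\mu q_k\alpha$, and integration gives (5.2a).

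**Theorem 5.1.** *If $\Omega$ is compact and the steps satisfy (5.2), then every limit point $\bar x$ of $\{x_k\}$ satisfies*

$$Z^T\nabla f(\bar x)=0\qquad\text{and}\qquad\lambda_{\min}(Z^T\nabla^2f(\bar x)Z)\ge0.$$

**Proof.** By (5.1) and continuity, it suffices to show that $q_k\to0$. The directions are feasible, so (5.2a) keeps the iterates in $\Omega$ and gives $q_k\alpha_k^2\to0$.

Suppose that $q_k\ge\rho>0$ along a subsequence. There $\alpha_k\to0$, so the first alternative in (5.2b) eventually holds. Since $\phi_k'(0)\le0$, it implies $\phi_k'(\alpha_k)-\phi_k'(0)\ge-\eta q_k\alpha_k$. The mean-value theorem gives $t_k\in(0,\alpha_k)$ with

$$\phi_k''(t_k)-\phi_k''(0)\ge(1-\eta)\rho.$$

However, $\phi_k''(\alpha)$ is a fixed continuous function of $(x_k,s_k,d_k,\alpha)$. These arguments stay in a compact set by Theorems 4.1 and 4.2. Uniform continuity forces the left-hand side to tend to zero, which is a contradiction. ∎

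## 6. Discussion

The simplification comes from the choice of cases in Lemma 4.2. In [FM90], the cases depend on whether $S_{kk}$ is numerically small. The determinant $S_{ii}S_{kk}-S_{ik}^2$ must then be estimated, which requires bounds on $S$ and $K_{EE}^{-1}$. The existence of pivots and the conditioning of the eliminated block are therefore established together by induction.

Here the cases depend on the solvability of $Cp=e_j$. In one case $S_{kk}$ is already sufficiently negative. In the other it is exactly zero, so the size of $S_{ii}$ does not matter. This removes the inverse formula, the estimates of near rank deficiency and the joint induction [FM90, Lemmas 4.1–4.4].

Reusing Lemma 4.1 removes the remaining auxiliary results. The descent theorem needs neither the KKT inertia formula nor a comparison of singular values [FM90, Lemmas 2.1 and 2.2]. The curvature theorem needs no second pivot order, no change of null-space basis and no external lemma on partial Cholesky factorization. This comparison is with the text of [FM90]; the proofs in [FM93], [Gou99] and [For02] were not available for a line-by-line comparison.

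The proof also gives slightly more. The bound in Lemma 4.2 holds however ill-conditioned the earlier pivots were. In particular, the tolerance is never reduced if $\tau\le\sigma^2/\max\{h,n\}$.

In such a bound, $\sigma$ cannot be replaced by the smallest singular value of $A$. For $0<\delta<1$, let

$$H=\begin{pmatrix}\delta&1\\1&0\end{pmatrix}\qquad\text{and}\qquad A=\begin{pmatrix}\delta&1\end{pmatrix}.$$

Then $\|H\|\le2$, and the singular value of $A$ exceeds one. After the $H^+$ pivot $\delta$, the Schur complement is $\operatorname{diag}(-1/\delta,-\delta)$, whose only admissible pivot is $-\delta$.

As in [FM90], the analysis is in exact arithmetic. The bounds on the factors are uniform, but they may be large, and no claim about rounding errors is made.
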